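# On removing the bias of LASSO without increasing its risk anywhere

Claude

*Autonomous unpublished manuscript*

## Abstract

LASSO overshrinks large coefficients. The known corrections, such as refitting, non-convex penalties and scaling, are usually regarded as trading a smaller risk at strong signals for a larger risk at weak ones. In this article, we prove that no such trade is necessary. For every regularization parameter and every normalized design with a unique LASSO solution, we construct explicit positive coefficient-wise scaling values under which the prediction risk is strictly smaller than that of LASSO at every mean vector. If the design has full column rank, or more generally if an observable condition holds, the scaled estimate equals the least squares refit once the selected coefficients are large. In a standard sparse setting with $m$ variables, it attains the risk of the oracle least squares estimate, which is smaller than the risk of LASSO by a factor of order $\log m$. In the orthogonal case, we show that a rule which dominates soft-thresholding at level $\lambda$ can agree with hard-thresholding beyond $\lambda+(4+o(1))\log\lambda/\lambda$, and that the constant $4$ is optimal. We also prove the existence of a dominating scaling for every design and every norm penalty, with known or estimated noise variance.

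## 1. Introduction

LASSO [18] selects variables and shrinks their coefficients by means of one parameter $\lambda$. A value of $\lambda$ which is large enough to exclude noise variables therefore leaves a bias of order $\lambda$ on every strong coefficient; see [1] for its effect on prediction. Many corrections have been proposed. They include SCAD [8], MCP [21], relaxed LASSO [14], and least squares refitting and its variants [2, 6].

Hagiwara [10] proposed to multiply the LASSO output $\hat\mu$ by a scalar. He showed that the risk-optimal scalar improves LASSO. Since that scalar depends on the unknown mean, he replaced it by a stabilized version of
$$\hat\alpha=\hat\mu^\top y/\|\hat\mu\|^2 , \tag{1}$$
derived SURE (Stein's Unbiased Risk Estimate) for the resulting estimate, and observed an improvement in simulations. He left coefficient-wise scaling as future work, and treated an orthogonal case in [11].

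This suggests a basic question. *Can a data-dependent scaling remove the bias of LASSO and have a smaller risk than LASSO whatever the mean is?*

The available comparisons do not answer it. Those in [2, 6] concern error bounds. The closest results are due to Liu [12, 13], who gives lower bounds on the gain of a ridge-type refit, on high probability events and in expectation. These bounds are positive under conditions which involve the signal and $\lambda$. In one dimension, neither soft- nor hard-thresholding dominates the other [7], and firm shrinkage [9] was introduced as a compromise. It follows from Brown [4] that LASSO is inadmissible, since it is not an analytic function of $y$. That argument gives no improved estimator, and does not say whether one can be sparse or free of the bias. Moreover, as we show below, no improvement of LASSO can be obtained by the usual method of making SURE pointwise smaller.

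In this article, we answer the question affirmatively.

- Theorem 1 gives an explicit coefficient-wise scaling that strictly dominates LASSO and keeps its active set and signs. The domination needs no condition on sparsity, eigenvalues or signal strength, and there may be more variables than samples. The theorem also gives a lower bound on the gain and a condition under which the estimate is exactly the least squares refit.
- Theorem 2 shows that, for every design and every norm penalty, a modification of (1) on a bounded set dominates the penalized estimate. The noise variance may be estimated.
- Theorems 3 and 4 evaluate the improvement for orthogonal and incoherent designs.

To our knowledge, Theorem 1 is new even for soft-thresholding of a single observation.

The construction has two parts. The first is a small oscillating perturbation of the coefficients which are close to zero. On a line parallel to a column of the design, the corresponding LASSO coefficient has two kinks, and the perturbation is chosen so that its loss at one kink is repaid at the other. This yields a very small gain. The second part is a least squares fit of the scaling values under upper bounds. The bias of LASSO allows these bounds to grow exponentially at no cost, so that the very small gain is enough to pay for a complete refit.

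The idea of an oscillating perturbation at a kink is due to Shao and Strawderman [15], who used it to dominate the positive-part James–Stein estimator. The obstruction to a proof by SURE follows Brown [5]. Fitting coefficient-wise multipliers by least squares goes back to Breiman's garrote [3].

Section 2 gives the setting and two lemmas on LASSO. Section 3 constructs the scaling and proves the domination. Section 4 treats two examples, and Section 5 gives conclusions and future works.

## 2. LASSO and its risk

### 2.1 Regression problem and LASSO

We observe $y=\mu+\varepsilon$, where $\mu\in\mathbb R^n$ is arbitrary and $\varepsilon\sim N(0,\sigma^2I_n)$. Except in Section 3.4, $\sigma$ is known and we choose units so that $\sigma=1$. Let $X=(x_1,\dots,x_m)$ be a fixed design and let $\lambda>0$. The LASSO solution $\hat b$ minimizes
$$\tfrac12\|y-Xb\|^2+\lambda\|b\|_1 . \tag{2}$$
Unless stated otherwise, we assume the following.

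**(U)** $\|x_j\|=1$ for all $j$, and the minimizer of (2) is unique for every $y$.

Uniqueness holds if the columns are linearly independent, as in [10]. It also holds, for any $m$, if they are in general position [19].

We write $\hat\mu=X\hat b$ and $r=y-\hat\mu$. The residual $r$ is the projection of $y$ onto $K=\{v:\|X^\top v\|_\infty\le\lambda\}$, so both $r$ and $\hat\mu$ are $1$-Lipschitz in $y$. By the KKT condition, $b$ is the solution if and only if $y-Xb\in K$ and $x_j^\top(y-Xb)=\lambda\,\mathrm{sign}(b_j)$ whenever $b_j\neq0$.

Let $\hat B=\{j:\hat b_j\ne0\}$, $\hat k=|\hat B|$, $s_j=\mathrm{sign}(\hat b_j)$ and $u_j=|\hat b_j|$. Let $\hat X$ be the matrix with columns $s_jx_j$, $j\in\hat B$. With $u=(u_j)_{j\in\hat B}$, we have
$$\hat\mu=\hat Xu,\qquad \hat X^\top r=\lambda\mathbf 1 . \tag{3}$$
The matrix $\hat X$ has full column rank. Indeed, $\hat Xv=0$ implies $\mathbf 1^\top v=0$ by (3), so a small move of $u$ along $v$ would give another solution. The least squares refit on $\hat B$ is therefore
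$$\tilde\mu=\hat X(u+\lambda\hat q),\qquad \hat q=(\hat X^\top\hat X)^{-1}\mathbf 1 .$$
Let $\rho$ and $\hat\rho$ be the largest eigenvalues of $X^\top X$ and $\hat X^\top\hat X$, with $\hat\rho=1$ if $\hat B$ is empty. Then $1\le\hat\rho\le\rho\le m$. The standard normal density is denoted by $\varphi$.

### 2.2 Some facts on LASSO estimate

For $j\in\hat B$, we define
$$V_j(r)=\frac1{2\lambda}\sup\Big\{z_j:\ z\in\mathbb R^m,\ \ \|Xz\|^2+\sum_{i=1}^m(\lambda-|x_i^\top r|)\,|z_i|\le2\lambda z_j\Big\}. \tag{4}$$
This is the value of a convex program. It is a local version of the variance inflation factor: if the columns are linearly independent, then $z_j^2\le[(X^\top X)^{-1}]_{jj}\|Xz\|^2$, and hence
$$V_j(r)\le[(X^\top X)^{-1}]_{jj}. \tag{5}$$

**Lemma 1.** *Fix $j$ and $w\perp x_j$, and let $y=w+tx_j$. There are $t_-\in[-\infty,\infty)$ and $t_+\in(-\infty,\infty]$, depending only on $j$ and $w$, such that*
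$$\hat b_j=(t-t_+)_+-(t_--t)_+ .$$
*On each of the half-lines $t\ge t_+$ and $t\le t_-$, the residual and all the other coefficients are constant. The half-width $a_j=(t_+-t_-)/2$ satisfies $a_j\ge\lambda$. At any point with $j\in\hat B$, it also satisfies $a_j\le\lambda V_j(r)$.*

*Proof.* Suppose that $b$ is the solution at $t$ and $b_j>0$. By the KKT condition, $b+\tau e_j$ is the solution at $t+\tau$ for every $\tau\ge-b_j$, with the same residual. Thus $t-\hat b_j$ has a common value $t_+$ at all points where $\hat b_j>0$. We put $t_+=\infty$ if there is no such point. The negative side is treated in the same way. If both $t_\pm$ are finite, the $1$-Lipschitz function $t\mapsto x_j^\top r$ equals $\pm\lambda$ at $t_\pm$. Hence $a_j\ge\lambda$.

For the last claim, we may assume $s_j=1$ by symmetry. Let $0<\tau<2a_j$. Let $(b,r)$ and $(b^*,r^*)$ be the solutions and residuals at $t_+$ and $t_+-\tau$. Put $z=b^*-b+\tau e_j$. Then $z_j=\tau$ and $Xz=r-r^*$, so
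$$\|Xz\|^2=\sum_iz_i\,x_i^\top(r-r^*).$$
The $j$th term is at most $2\lambda z_j$. For $i\ne j$, the $i$th term is
$$(b_i^*x_i^\top r-\lambda|b_i^*|)+(b_ix_i^\top r^*-\lambda|b_i|)\le-(\lambda-|x_i^\top r|)|b_i^*|=-(\lambda-|x_i^\top r|)|z_i|,$$
since $b_i=0$ unless $|x_i^\top r|=\lambda$. As $x_j^\top r=\lambda$, the vector $z$ is feasible in (4). Thus $\tau\le2\lambda V_j(r)$. ∎

### 2.3 Risk and Stein's formula

The risk of an estimate $\check\mu$ is $R(\check\mu)=\mathbb E\|\check\mu-\mu\|^2$, which is a function of $\mu$. For $g\in\mathbb R^{\hat B}$, we define
$$\Phi(g)=\|r-\hat Xg\|^2-\|r\|^2=\|\hat Xg\|^2-2\lambda\mathbf 1^\top g .$$

**Lemma 2.** *Let $G=(G_j(y))_{j\in\hat B}$ be measurable. Suppose that, on every half-line of Lemma 1 for the index $j$, $G_j$ is a Lipschitz function of $u_j>0$ which tends to zero with $u_j$. Suppose also that the Lipschitz constants are bounded, and denote the derivative by $\partial_jG_j$. Then*
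$$R(\hat\mu+\hat XG)-R(\hat\mu)=\mathbb E\Big[\Phi(G)+2\sum_{j\in\hat B}\partial_jG_j\Big]. \tag{6}$$

*Proof.* Put $G_j=0$ for $j\notin\hat B$. Since $\hat\mu-\mu=\varepsilon-r$, the difference of the losses is $\Phi(G)+2\sum_js_jG_j\,x_j^\top\varepsilon$. All terms are integrable, because $|G_j|/u_j$ is bounded and $\|\hat b\|_1\le\|y\|^2/(2\lambda)$.

Fix $j$ and condition on $w=y-(x_j^\top y)x_j$. Then $t=x_j^\top y$ is $N(x_j^\top\mu,1)$. By Lemma 1, $s_jG_j$ is a Lipschitz function of $t$ on the whole line. Its derivative is $\partial_jG_j$ on the half-lines and zero between them. The univariate Stein formula [17] gives $\mathbb E[s_jG_jx_j^\top\varepsilon]=\mathbb E[\partial_jG_j]$. ∎

Note that $G_j$ is only required to be continuous in the direction $x_j$.

## 3. LASSO with a dominating scaling

### 3.1 Three obstacles

We first record what a dominating estimate cannot look like.

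**Property 1.**

*(a) If a scalar $\alpha(y)\ge1$ satisfies $\mathbb P[\alpha\hat\mu\ne\hat\mu]>0$, then $R(\alpha\hat\mu)>R(\hat\mu)$ at $\mu=0$. This applies to (1).*

*(b) Let $\Gamma:\mathbb R^n\to\mathbb R^n$ be locally square integrable, with a locally integrable weak divergence. Suppose that SURE of $\hat\mu+\Gamma$ is at most SURE of $\hat\mu$; that is, $\|\Gamma\|^2-2r^\top\Gamma+2\nabla\cdot\Gamma\le0$ a.e. Then $\Gamma=0$ a.e.*

*(c) For $t\sim N(\theta,1)$, the one-sided rule $(t-\lambda)_+$ is not dominated by any rule $S(t)$ that vanishes for $t\le\lambda$.*

*Proof.* For (a), the loss at $\mu=0$ is $\alpha^2\|\hat\mu\|^2$. By (3), $\hat\alpha=1+\lambda\|\hat b\|_1/\|\hat\mu\|^2>1$ when $\hat\mu\ne0$.

For (b), let $U(y)$ be the minimum of (2). By duality, $U(y)=\max_{v\in K}(v^\top y-\|v\|^2/2)$. Thus $\nabla U=r$ and $U\ge\lambda\|y\|-\lambda^2/2$. We multiply the inequality by $\chi^2e^{-U}$, where $\chi$ is a smooth cutoff function, and integrate by parts. This gives
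$$\int\chi^2\|\Gamma\|^2e^{-U}\le4\int\chi\,\Gamma^\top\nabla\chi\;e^{-U},\qquad\text{so}\qquad \int\chi^2\|\Gamma\|^2e^{-U}\le16\int\|\nabla\chi\|^2e^{-U}.$$
Since $e^{-U}$ is integrable, the last term tends to zero when $\chi$ is dilated to the constant $1$.

For (c), we integrate the risk difference against $e^{-\lambda\theta}d\theta$. The result is $\int_\lambda^\infty\{S(t)-t+\lambda\}^2e^{\lambda^2/2-\lambda t}dt$, which is positive unless the two rules agree a.e. ∎

By (b), the improvement can appear only after an expectation is taken. By (c), it has to use the positive and negative sides of the threshold together.

### 3.2 A perturbation of soft-thresholding

We fix $V\ge1$ and $\eta\in(0,1/2)$; for example, $\eta=1/4$. We put
$$c=\frac{2\rho}\eta,\qquad d=\lambda(V-1),\qquad h=\tfrac12\min\{\lambda,\ d+1/\lambda\},\qquad \ell=d+2h .$$
Let $N$ be the smallest even integer with $2^N\ge36(\ell/h)e^{6\ell^2}$, and let $L=2N+2$. We define
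$$A=e^{\lambda Vh+h^2/2}\Big\{\frac{\pi L}h\Big(\frac{26\ell}h\Big)^N+2he^{\ell^2/2}\Big\},\qquad \nu=\frac h2e^{-\ell^2/2},\qquad\delta=\frac{\nu}{ch^2A^2}.$$
Let $W(u)=\sin^L(\pi u/h)$ on $[0,h]$ and $W=0$ elsewhere, and let $\omega=\delta\nu W/2$. Since $A\ge1$ and $c\geq 1$, we have $\delta\nu\le1/4$ and $0\le\omega\le1/8$.

For $a\in[\lambda,\lambda V]$, we put $\beta=a-\lambda+2h$, so that $\beta\le\min\{a,\ell\}$. We define
$$Q(\theta)=\theta\sum_{i=0}^N\frac{(-\beta\theta)^i}{i!},\qquad M(u)=e^{(a-\lambda)u+u^2/2}.$$
With $D$ denoting differentiation, the perturbation is
$$\kappa_a(u)=\delta e^{\lambda u}\int_0^u\big\{W\cdot Q(D)M-M\cdot Q(-D)W\big\}(v)\,dv. \tag{7}$$

**Lemma 3.** *The function $\kappa_a$ vanishes outside $(0,h)$, and satisfies $|\kappa_a'|\le1/4$ and $c\kappa_a^2\le1$. Let*
$$F_a=c\kappa_a^2-2\lambda\kappa_a+2\kappa_a'+2\omega .$$
*Then $\mathbb E\,F_a(|t|-a)\le0$ for $t\sim N(\theta,1)$ and every $\theta\in\mathbb R$.*

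*Proof.* *Step 1: the sign of $Q(D)M$.* We have
$$0\le Q(\theta)-\theta e^{-\beta\theta}\le2^{-N}\beta\theta^2e^{2\beta|\theta|}. \tag{8}$$
The lower bound follows from the Lagrange remainder, since $N$ is even. The upper bound follows from $\sum_{i>N}x^i/i!\le x2^{-N}e^{2x}$ for $x\ge0$.

Let $u\in[0,h]$, $\xi=a-\lambda+u$ and $Y\sim N(\xi,1)$. Since $M$ is the moment generating function of $N(a-\lambda,1)$, we have $Q(D)M(u)=M(u)\,\mathbb EQ(Y)$. From $\xi\ge0$ and $h\le\beta-\xi\le2h$, we obtain
$$\mathbb E[Ye^{-\beta Y}]=(\xi-\beta)e^{\beta^2/2-\beta\xi}\in[-2he^{\ell^2/2},\,-2\nu].$$
Moreover,
$$\mathbb E[Y^2e^{\pm2\beta Y}]=\{1+(\xi\pm2\beta)^2\}e^{2\beta^2\pm2\beta\xi}\le9e^{5\ell^2}.$$
Thus the upper bound in (8), evaluated at $Y$, has expectation at most $18\ell e^{5\ell^2}2^{-N}\le\nu$. Therefore,
$$-2he^{\ell^2/2}M\le Q(D)M\le-\nu M\qquad\text{on }[0,h]. \tag{9}$$

*Step 2: the size of $\kappa_a$.* The derivative of a monomial of degree $L$ in $\sin$ and $\cos$ is a combination of such monomials. Its coefficients have absolute sum $L$, and the power of $\sin$ drops by at most one. Hence $|D^iW|\le(\pi L/h)^i\sqrt W$ for $i\le N+1$. We have $\sum_{i\le N}x^i/i!\le(ex/N)^N$ for $x\ge N$, and $e\pi L/N\le26$. Thus
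$$|Q(-D)W|\le\frac{\pi L}h\Big(\frac{26\ell}h\Big)^N\sqrt W .$$
Together with (9), this shows that, for $u,v\in[0,h]$, $e^{\lambda u}$ times the integrand of (7) is at most $A\sqrt{W(v)}$ in absolute value.

The integral in (7) over $[0,h]$ is zero by integration by parts, since $W$ vanishes to order $L$ at both ends. Hence $\kappa_a$ vanishes outside $(0,h)$, and we may integrate from the endpoint nearer to $u$. On that range, $W(v)\le W(u)$. Using also $hA\ge\pi Le^{\lambda h}$, we obtain
$$|\kappa_a|\le\delta hA\sqrt W,\qquad c\kappa_a^2\le\delta\nu W\le1,\qquad|\kappa_a'|\le\delta A(1+\lambda h)\le\frac{1+\lambda h}{2hA}\le\frac14 . \tag{10}$$

*Step 3: the two sides.* Let $H(u)=e^{au+u^2/2}\,Q(-D)W(u)$. By (7), (9) and $e^{\lambda u}M(u)\ge1$ on $[0,h]$,
$$\kappa_a'-\lambda\kappa_a\le-\delta\nu W-\delta H .$$
With (10) and $2\omega=\delta\nu W$, this gives $F_a\le-2\delta H$. It remains to show that $\mathbb EH(|t|-a)\ge0$.

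This expectation equals $J(\theta)+J(-\theta)$, where $J(\theta)=\int H(u)\varphi(u+a-\theta)\,du$. By integration by parts,
$$J(\theta)=\varphi(a)e^{-\theta^2/2}\int e^{(a+u)\theta}\,Q(-D)W(u)\,du=\varphi(a)e^{-\theta^2/2}\,Q(\theta)\int W(u)e^{(a+u)\theta}du .$$
The lower bound in (8) and $\beta\le a$ now give
$$J(\theta)+J(-\theta)\ge2\varphi(a)e^{-\theta^2/2}\int_0^hW(u)\,\theta\sinh\{(a+u-\beta)\theta\}\,du\ge0 .\qquad∎$$

### 3.3 Data-dependent scaling values and their risk

The term $2\omega$ in Lemma 3 is the gain of the perturbation. We spend it to start an increasing function $\psi$. Let
$$\gamma=\frac{(1-2\eta)\lambda}2,\qquad \psi_0=\int_0^h\omega\in(0,\lambda),\qquad T=h+\frac1{2\gamma}\log\Big(\frac{2\lambda}{\psi_0}-1\Big),$$
and define
$$\psi(u)=\begin{cases}\int_0^u\omega&0\le u\le h,\\ \lambda\{1+\tanh(\gamma(u-T))\}&h\le u\le T,\\ \lambda\{1+\gamma(u-T)\}&u\ge T.\end{cases}$$
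This function is Lipschitz and increasing. We put $\bar\psi=\min\{\psi,\lambda\}$ and $f=2\lambda\bar\psi-\bar\psi^2$. Then $f(u)>0$ for $u>0$, and $f(u)=\lambda^2$ for $u\ge T$. Differentiation gives $2\psi'=(1-2\eta)f$ for $u>h$. Hence, for all $u\neq h$,
$$2\psi'\le2\omega+(1-2\eta)f . \tag{11}$$

We now define the estimate. Let $\hat J=\{j\in\hat B:V_j(r)\le V\}$.

1. For $j\in\hat B$, put $\hat\kappa_j=\kappa_{a_j}(u_j)$ if $a_j\le\lambda V$, and $\hat\kappa_j=0$ otherwise.
2. Let $\hat g$ minimize $\|y-\hat X(u+g)\|^2$ subject to
$$-u_j/2\le g_j\le1\{j\in\hat J\}\,\psi(u_j)/\hat\rho,\qquad j\in\hat B. \tag{12}$$
3. Put $\hat\alpha_j=1+(\hat g_j+\hat\kappa_j)/u_j$ and $\hat\mu^{\rm sca}=\sum_{j\in\hat B}\hat\alpha_j\hat b_jx_j$.

Only convex programs are needed. In particular, by Lemma 1, one further LASSO fit at $y-s_j(u_j+2\lambda V+1)x_j$ decides whether $a_j\le\lambda V$, and gives $a_j$ in that case.

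**Theorem 1.** *Assume (U). For every $\lambda>0$, $V\ge1$ and $\eta\in(0,1/2)$, the following hold.*

*(a) $\hat\alpha_j\ge1/4$ for all $j\in\hat B$. Thus the active set and the signs are those of LASSO.*

*(b) For every $\mu\in\mathbb R^n$, we have $R(\hat\mu^{\rm sca})<R(\hat\mu)$ and*
$$R(\hat\mu^{\rm sca})\le R(\hat\mu)-\eta\lambda^2\,\mathbb E\left[\frac{\#\{j\in\hat J:|\hat b_j|\ge T\}}{\hat\rho}\right]. \tag{13}$$

*(c) $\hat\mu^{\rm sca}$ equals the least squares refit $\tilde\mu$ whenever $\hat J=\hat B$ and*
$$|\hat b_j|\ge\max\big\{T+(\hat\rho\hat q_j-1)_+/\gamma,\ -2\lambda\hat q_j\big\}\qquad\text{for all }j\in\hat B .$$

*Proof.* Part (a) follows from (12) and $|\hat\kappa_j|\le u_j/4$. Under the condition of (c), the unconstrained minimizer $g=\lambda\hat q$ satisfies (12), and $\hat\kappa=0$ since $T>h$. This proves (c). For (b), we apply Lemma 2 to $G=\hat g+\hat\kappa$.

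We first bound $\Phi(G)$. The vector $\hat g$ minimizes $\Phi$ on a convex set which contains $0$. Hence the derivative of $\Phi(\tau\hat g)$ at $\tau=1$ is non-positive, which gives
$$\|\hat X\hat g\|^2\le r^\top\hat X\hat g,\qquad\text{that is,}\qquad\|\hat X\hat g\|^2\le-\Phi(\hat g). \tag{14}$$
The vector with entries $1\{j\in\hat J\}\bar\psi(u_j)/\hat\rho$ is feasible, and $\|\hat Xg\|^2\le\hat\rho\|g\|^2$. Therefore
$$\Phi(\hat g)\le-\Sigma,\qquad\text{where }\Sigma=\frac1{\hat\rho}\sum_{j\in\hat J}f(u_j).$$
Using $2(\hat X\hat g)^\top\hat X\hat\kappa\le\eta\|\hat X\hat g\|^2+\eta^{-1}\|\hat X\hat\kappa\|^2$, (14) and $(1+1/\eta)\rho\le c$, we obtain
$$\Phi(\hat g+\hat\kappa)\le-(1-\eta)\Sigma+\sum_{j\in\hat B}(c\hat\kappa_j^2-2\lambda\hat\kappa_j). \tag{15}$$

We next compute the derivatives. Move $y$ along a half-line of Lemma 1 for the index $j$. Then $r$, $\hat X$, $\hat\rho$, $\hat J$, $a_j$ and all $u_i$ with $i\ne j$ are constant. Thus $\partial_j\hat\kappa_j=\kappa_{a_j}'(u_j)$ if $a_j\le\lambda V$, and it is zero otherwise. Also, $\Phi$ is unchanged, and only the $j$th constraint in (12) moves.

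Minimizing $\Phi$ over the other coordinates, under their constraints, leaves a strongly convex function of $g_j$ which does not depend on $u_j$. Let $g^\circ$ be its minimizer on $\mathbb R$. Then $\hat g_j$ is the point of the $j$th interval in (12) nearest to $g^\circ$. It follows that $\hat g_j$ satisfies the assumption of Lemma 2. Its derivative is a.e. $-1/2$, $0$ or $1\{j\in\hat J\}\psi'(u_j)/\hat\rho$. By $\psi'\ge0$, (11) and $\hat\rho\ge1$,
$$2\sum_{j\in\hat B}\partial_j\hat g_j\le(1-2\eta)\Sigma+2\sum_{j\in\hat J}\omega(u_j). \tag{16}$$

Let $\hat I=\{j\in\hat B:a_j\le\lambda V\}$. By Lemma 1, $\hat J\subset\hat I$. Combining (6), (15) and (16), we have
$$R(\hat\mu^{\rm sca})-R(\hat\mu)\le\mathbb E\sum_{j\in\hat I}F_{a_j}(u_j)-\mathbb E\Big[\eta\Sigma+2\sum_{j\in\hat I\setminus\hat J}\omega(u_j)\Big]. \tag{17}$$
Consider the contribution of a fixed $j$ to the first term, and condition on $w=y-(x_j^\top y)x_j$. This fixes $t_\pm$ and $a_j$. If $a_j>\lambda V$, the contribution is zero. Otherwise, $\bar t=x_j^\top y-(t_++t_-)/2$ is normal with variance one, and the contribution is $\mathbb E[F_{a_j}(|\bar t|-a_j)\mid w]$. This is non-positive by Lemma 3, whatever the mean of $\bar t$ is. Since $f=\lambda^2$ on $[T,\infty)$, (13) follows.

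Finally, we show that the last expectation in (17) is positive. By (U), no two columns agree up to sign, so $|x_i^\top x_1|<1$ for $i\ne1$. Thus $w\pm\lambda x_1\in K$ for all small $w\perp x_1$. On these lines, the KKT condition gives $t_\pm=\pm\lambda$. Hence the event $\{1\in\hat I,\ 0<u_1<h\}$ has positive probability. On this event, both $f(u_1)$ and $\omega(u_1)$ are positive. ∎

We have three remarks on this theorem.

- Every prediction risk bound and every support recovery theorem for LASSO at a fixed $\lambda$ also holds for the scaled estimate. In particular, it improves on LASSO at the best fixed $\lambda$.
- If the columns are linearly independent and $V$ is the largest variance inflation factor, then $\hat J=\hat B$ always holds by (5).
- The Stein formula in the proof of Lemma 2 also applies to $u+G$. Therefore SURE for our coefficient-wise scaling is
$$\|y-\hat\mu^{\rm sca}\|^2-n+2\Big\{\hat k+\sum_{j\in\hat B}(\partial_j\hat g_j+\partial_j\hat\kappa_j)\Big\},$$
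with the derivatives found in the above proof. This extends the formulas in [22, 10].

We next bound the level $T$. For a given $V$, it depends on the design only through $\log\rho\le\log m$. Here and in Section 4, $C$ denotes absolute constants.

**Property 2.** *Let $\lambda\ge1$. If $\eta=1/4$, then*
$$T\le C\Big\{\lambda V(V-1)\log(2V)+\frac{\log(2\lambda\rho)}\lambda\Big\}. \tag{18}$$
*If $V=1$, then for any $\eta\in(0,1/2)$,*
$$T\le\frac{4\log\lambda+\log(\rho/\eta)+C}{(1-2\eta)\lambda}. \tag{19}$$

*Proof.* Since $\sin\pi x\ge2\min\{x,1-x\}$ on $[0,1]$, we have $\int W\ge h/(L+1)$. Thus $\psi_0\ge he^{-\ell^2}/\{8(L+1)cA^2\}$, and
$$T\le h+\frac1{(1-2\eta)\lambda}\log\frac{16(L+1)c\lambda A^2e^{\ell^2}}h . \tag{20}$$
If $V=1$, then $h=1/(2\lambda)$, $\ell=1/\lambda$, $L\le C$ and $A\le C\lambda$. This gives (19).

In general, we have $1/(2\lambda)\le h\le(d+1/\lambda)/2$, $\ell\le2d+1$, $\ell/h\le4V$ and $V\le1+d$. Hence $L\le C(1+d^2)$ and
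$$\log A\le V(\lambda d+1)+C\{(1+d^2)\log(2V)+\log(2\lambda)\}.$$
We substitute these bounds into (20), and use $d=\lambda(V-1)$ and $\log(2V)/\lambda\le V/\lambda\le d+1/\lambda$. This gives (18). ∎

### 3.4 Estimated noise variance and general penalties

We now return to the single scaling value (1). In this subsection, $X\ne0$ is arbitrary. Its rank is $p$, and $P$ is the projection onto its column space. Let $\hat\sigma$ be either the true $\sigma$, or an estimate which is independent of $Py$ and satisfies $n_0\hat\sigma^2/\sigma^2\sim\chi^2_{n_0}$ for some $n_0\geq 1$. When $n>p$, the residual variance $\|y-Py\|^2/(n-p)$ is an example.

Let $\Omega$ be any norm on $\mathbb R^m$. Let $\hat\mu=X\hat b$, where $\hat b$ minimizes $\frac12\|y-Xb\|^2+\lambda\hat\sigma\,\Omega(b)$. This includes group LASSO, SLOPE and the nuclear norm penalty.

**Theorem 2.** *There are $\tau>0$, $c_0>0$ and a continuous compactly supported function $\zeta$, none of which depends on $(\mu,\sigma)$, such that the following hold.*

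*(a) The estimate*
$$\min\{\hat\alpha,1+\tau\}\,\hat\mu+\tau\zeta(Py/\hat\sigma)\,\hat\mu \tag{21}$$
*has risk at most $R(\hat\mu)-c_0\sigma^2$ for all $(\mu,\sigma)$. It equals $\hat\alpha\hat\mu$ whenever $\|Py\|/\hat\sigma$ exceeds a constant.*

*(b) For LASSO under (U), replace the first term of (21) by the least squares fit of the form $\sum_j\alpha_j\hat b_jx_j$ with $|\alpha_j-1|\le\tau$. The same risk bound holds. This estimate equals the refit $\tilde\mu$ whenever all the non-zero $|\hat b_j|/\hat\sigma$ exceed a constant.*

*Proof.* All the estimates are scale equivariant, lie in the column space and depend only on $(Py,\hat\sigma)$. We may thus take $\sigma=1$ and $y,\mu\in\mathbb R^p$. The residual $r=y-\hat\mu$ is the projection of $y$ onto $\hat\sigma K$, where
$$K=\{z\in\mathbb R^p:z^\top Xb\le\lambda\Omega(b)\text{ for all }b\}$$
is a symmetric convex body. Let $\lambda_0$ and $\lambda_1$ be its inradius and circumradius. Then $v=r^\top\hat\mu=\max_{z\in\hat\sigma K}z^\top\hat\mu$ satisfies
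$$\lambda_0\hat\sigma\|\hat\mu\|\le v\le\lambda_1\hat\sigma\|\hat\mu\|. \tag{22}$$
We take $\tau\le\lambda_0^2/(4p)$.

*Step 1: the first term.* In (a), this term is $(1+\xi)\hat\mu$ with $\xi=\min\{v/\|\hat\mu\|^2,\tau\}$, where we put $\xi=\tau$ if $\hat\mu=0$. By (22), $\xi=\tau$ when $\|\hat\mu\|\le\lambda_0\hat\sigma/\tau$. Hence $\xi\hat\mu$ is Lipschitz in $y$.

If $y$ moves in the direction $\hat\mu$, then $r$ is constant and $\hat\mu$ is dilated, so $\xi$ does not increase. Thus $\nabla\cdot(\xi\hat\mu)\le\xi\,\nabla\cdot\hat\mu\le\tau p$. By (22), we also have
$$\|\xi\hat\mu\|^2-2\xi v\le-\xi v\le-\min\{\tau v,\lambda_0^2\hat\sigma^2\}\le-\tau\min\{v,4p\hat\sigma^2\}.$$
We apply Stein's formula conditionally on $\hat\sigma$. It shows that the risk of the first term is at most $R(\hat\mu)+\tau\Delta(\mu)$, where
$$\Delta(\mu)=2p-\mathbb E\min\{v,4p\hat\sigma^2\}.$$

The same bound holds in (b). There the first term is $\hat\mu+\hat Xg$, where $g$ minimizes $\Phi$ subject to $|g_j|\le\tau u_j$. We have $\Phi(g)\le\Phi(\xi u)$, and $\partial_jg_j\le\tau$ as in the proof of Theorem 1. Since $\hat k\le p$, Lemma 2 with $\lambda\hat\sigma$ in place of $\lambda$ gives the bound. We note that $\|\hat Xg\|\le\tau\|\hat b\|_1\le\tau(\lambda_1/\lambda)\|\hat\mu\|$.

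*Step 2: the second term.* For a fixed $\zeta$, the ratio $\|\hat\mu\|/\hat\sigma$ is bounded where $\zeta(y/\hat\sigma)\neq0$. Therefore, in both cases, the total risk is at most
$$R(\hat\mu)+\tau\{\Delta(\mu)+\Lambda_\zeta(\mu)\}+C_\zeta\tau^2,\qquad\Lambda_\zeta(\mu)=2\,\mathbb E[\zeta(y/\hat\sigma)\,\hat\mu^\top(\hat\mu-\mu)], \tag{23}$$
where $C_\zeta$ depends on neither $\mu$ nor $\tau$. We write $\hat\mu-\mu=\varepsilon-r$ and use dominated convergence. This shows that $\Delta$ and $\Lambda_\zeta$ are continuous on the compact space $\mathbb R^p\cup\{\infty\}$, with $\Delta(\infty)=-2p$ and $\Lambda_\zeta(\infty)=0$. If $\Delta+\Lambda_\zeta<0$ on this space for some $\zeta$, then (23) with a small $\tau$ proves the risk bound.

*Step 3: existence of $\zeta$.* We use the separation argument of complete class theory [16]. Suppose that there is no such $\zeta$. Then the affine space $\{\Delta+\Lambda_\zeta\}$ does not meet the open cone of negative functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\Pi$ on $\mathbb R^p\cup\{\infty\}$ with $\int\Delta\,d\Pi\ge0$ and $\int\Lambda_\zeta\,d\Pi=0$ for all $\zeta$. Since $\Delta(\infty)<0$, we have $\Pi(\mathbb R^p)>0$.

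Let $\varphi_p$ be the $N(0,I_p)$ density. With $\mathbb E$ acting on $\hat\sigma$, we define
$$I_0(z)=\mathbb E\int_{\mathbb R^p}\hat\sigma^{p+2}\varphi_p(\hat\sigma z-\mu)\,\Pi(d\mu)>0,\qquad I_1(z)=\mathbb E\int_{\mathbb R^p}\hat\sigma^{p+1}\mu\,\varphi_p(\hat\sigma z-\mu)\,\Pi(d\mu).$$
For complex $z$ in a bounded set with $\|\mathrm{Im}\,z\|\le1/2$, the integrands are bounded by a polynomial in $\hat\sigma$ times $e^{\hat\sigma^2/8}$, uniformly in $\mu$. This bound is integrable, so $I_0$ and $I_1$ are real analytic.

Let $\hat\mu_1(z)$ be the estimate at $y=z$ and $\hat\sigma=1$. By Fubini's theorem, the equations $\int\Lambda_\zeta\,d\Pi=0$ imply that
$$\hat\mu_1(z)^\top\{I_0(z)\hat\mu_1(z)-I_1(z)\}=0\qquad\text{for all }z. \tag{24}$$
Take a unit vector $e$ with $\lambda_0e\in\partial K$. A hyperplane which supports $K$ at this point also supports the inscribed ball. Hence $K\subset\{z:|e^\top z|\le\lambda_0\}$, and $\hat\mu_1(te)=(t\mp\lambda_0)e$ for $\pm t>\lambda_0$. By (24), the real analytic function $e^\top I_1(te)/I_0(te)$ equals $t-\lambda_0$ for $t>\lambda_0$, and $t+\lambda_0$ for $t<-\lambda_0$. This is impossible.

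It remains to check the claims of equality. The term with $\zeta$ vanishes when $\|y\|/\hat\sigma$ is large. In (a), $\hat\alpha-1\le\lambda_1\hat\sigma/\|\hat\mu\|$ by (22), and $\|\hat\mu\|\ge\|y\|-\lambda_1\hat\sigma$. In (b), $\|y\|\ge\|\hat\mu\|\ge(\lambda/\lambda_1)\|\hat b\|_1$. The refit is feasible when $\lambda\hat\sigma|\hat q_j|\le\tau u_j$ for all $j\in\hat B$, and $\hat q$ takes finitely many values. ∎

## 4. Examples

In this section, we evaluate the improvement given by Theorem 1 in two standard settings.

### 4.1 Orthogonal design

Let $X^\top X=I_m$ and $V=1$. Then $\rho=\hat\rho=1$, $a_j=\lambda$ and $\hat J=\hat B$. Our estimate applies the rule
$$S(t)=\mathrm{sign}(t)\,\{u+\kappa_\lambda(u)+\bar\psi(u)\},\qquad u=(|t|-\lambda)_+, \tag{25}$$
to each $x_j^\top y$. This rule is odd, continuous and non-decreasing. It is zero for $|t|\le\lambda$, and equals $t$ for $|t|\ge\lambda+T$. It thus differs from hard-thresholding only on two intervals of length $T$. By Theorem 1 with $n=m=1$, its risk is below that of soft-thresholding at every mean.

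Let $T^*(\lambda)$ be the infimum of those $T\ge0$ for which some rule equals $t$ on $|t|\ge\lambda+T$ and nowhere has a larger risk than soft-thresholding at level $\lambda$.

**Theorem 3.** *As $\lambda\to\infty$,*
$$T^*(\lambda)=(4+o(1))\frac{\log\lambda}\lambda ,$$
*and the rule (25) with $\eta=1/\log\lambda$ attains this value.*

*Proof.* The upper bound is (19). For the lower bound, we compare the risks at mean zero. The risk of soft-thresholding is
$$2\int_0^\infty u^2\varphi(\lambda+u)\,du\le4\varphi(\lambda)/\lambda^3 .$$
The risk of the competing rule is at least
$$2\int_{\lambda+T}^\infty t^2\varphi(t)\,dt\ge2\lambda\varphi(\lambda)e^{-\lambda T-T^2/2}.$$
Hence $\lambda T+T^2/2\ge4\log\lambda-\log2$, which gives the claim. ∎

### 4.2 Incoherent design

We next allow $m$ to be much larger than $n$. We take $m\ge2$, $\lambda\ge8\sqrt{\log m}$, $V=4$ and $\eta=1/4$.

**Theorem 4.** *There are absolute constants $C_1$ and $C_2$ with the following property. Assume (U). Let $\mu=Xb^*$, where $b^*$ has $k\ge1$ non-zero entries, each at least $C_1\lambda$ in absolute value. If $|x_i^\top x_j|\le1/(10k)$ for all $i\ne j$, then*
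$$R(\hat\mu^{\rm sca})\le k+C_2m^{-1/4},\qquad R(\hat\mu)\ge k\lambda^2/2\ge32\,k\log m .$$

*Proof.* We begin with the usual primal-dual construction [20]. Let $B^*$ be the support of $b^*$, and let $X_0$ have the columns $\mathrm{sign}(b_j^*)x_j$, $j\in B^*$. Let $P_0$ be the projection onto their span, and let $G_0=X_0^\top X_0$. The absolute row sums of $G_0-I$ are at most $1/10$. Hence the eigenvalues of $G_0$ lie in $[0.9,1.1]$, and the absolute row sums of $G_0^{-1}$ are at most $10/9$. The columns $v_j$ of $X_0G_0^{-1}$ thus satisfy $\|v_j\|^2\le10/9$, and $|v_j^\top x_i|\le1/(9k)$ for $i\notin B^*$. Their sum $\bar v$ satisfies $k/1.1\le\|\bar v\|^2\le k/0.9$.

Let $\mathcal E$ be the event that $|v_j^\top\varepsilon|\le\lambda$ for all $j\in B^*$ and $|x_i^\top(I-P_0)\varepsilon|\le\lambda/3$ for all $i\notin B^*$. Then $\mathbb P[\mathcal E^c]\le2me^{-\lambda^2/18}\le0.35$. On $\mathcal E$, for $C_1>3$, the KKT condition is satisfied by $\hat X=X_0$ and
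$$u_j=|b_j^*|+v_j^\top\varepsilon-\lambda(G_0^{-1}\mathbf 1)_j\ge(C_1-3)\lambda,\qquad r=(I-P_0)\varepsilon+\lambda\bar v .$$
Indeed, $|x_i^\top r|\le\lambda/3+\lambda/9\le\lambda/2$ for $i\notin B^*$. Thus $\hat\mu-\mu=P_0\varepsilon-\lambda\bar v$ on $\mathcal E$. Since $\mathcal E$ is symmetric in $\varepsilon$, we obtain $R(\hat\mu)\ge\lambda^2\|\bar v\|^2\,\mathbb P[\mathcal E]\ge k\lambda^2/2$.

On $\mathcal E$, let $j\in B^*$ and let $z$ be feasible in (4). Then $\sum_{i\notin B^*}|z_i|\le4z_j$, so $|v_j^\top Xz|\ge5z_j/9$. Therefore
$$\frac{25}{81}z_j^2\le\frac{10}9\|Xz\|^2\le\frac{10}9\cdot2\lambda z_j ,$$
and $V_j(r)\le3.6$. Hence $\hat J=\hat B$. By (18) and $\rho\le m$, we have $T\le C\lambda$. Also, $\hat\rho\le1.1$ and $|\hat q_j|\le10/9$. If $C_1$ is large, Theorem 1(c) gives $\hat\mu^{\rm sca}=P_0y$ on $\mathcal E$. This event contributes at most $\mathbb E\|P_0\varepsilon\|^2=k$ to the risk.

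It remains to treat $\mathcal E^c$. Let $P$ be the projection onto the column space of $X$. At $\varepsilon=0$, the residual is $\lambda\bar v$. By the Lipschitz property, both $\|\hat\mu-\mu\|$ and $\|Pr\|$ are at most $\|P\varepsilon\|+\lambda\|\bar v\|$. We have $\|\hat X\hat g\|\le\|Pr\|$ by (14), and $\|\hat X\hat\kappa\|^2\le m$ by Lemma 3. Thus $(\mathbb E\|\hat\mu^{\rm sca}-\mu\|^4)^{1/2}\le Cm\lambda^2$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $Cm^{3/2}\lambda^2e^{-\lambda^2/36}\le C_2m^{-1/4}$. ∎

Here $k$ is the risk of the least squares estimate which knows the true support. The conditions of Theorem 4 are used only to evaluate the gain. When they fail, the same estimate still improves on LASSO by Theorem 1.

## 5. Conclusions and future works

We showed that the bias of LASSO at large coefficients can be removed by scaling while the prediction risk decreases at every mean vector. The scaling values are explicit, keep the selected model and admit SURE. For soft-thresholding, we found the sharp rate at which a dominating rule can pass to hard-thresholding. We also showed that the scaling value (1), which does not dominate LASSO, does so after a modification on a bounded set. The same is true for every norm penalty and with an estimated variance.

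Several limitations remain. Our constants are chosen for a short proof and are large. For example, $T$ is roughly $40$ in the orthogonal case with $\lambda=4$ and $\eta=1/4$, so a numerical optimization of the perturbation is needed before practical use. The function $\zeta$ in Theorem 2 is not explicit. Finally, the noise is Gaussian and $\lambda$ is fixed in advance. Whether LASSO tuned by SURE or cross validation can be dominated by a scaling is left as future work.

## References

[1] P. C. Bellec, The noise barrier and the large signal bias of the Lasso and other convex estimators, arXiv:1804.01230, 2018.

[2] A. Belloni, V. Chernozhukov, Least squares after model selection in high-dimensional sparse models, Bernoulli 19 (2013).

[3] L. Breiman, Better subset regression using the nonnegative garrote, Technometrics 37 (1995).

[4] L. D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems, Ann. Math. Statist. 42 (1971).

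[5] L. D. Brown, The differential inequality of a statistical estimation problem, in: Statistical Decision Theory and Related Topics IV, Springer, 1988.

[6] E. Chzhen, M. Hebiri, J. Salmon, On Lasso refitting strategies, Bernoulli 25 (2019).

[7] B. Droge, Minimax regret analysis of orthogonal series regression estimation: selection versus shrinkage, Biometrika 85 (1998).

[8] J. Fan, R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, J. Amer. Statist. Assoc. 96 (2001).

[9] H.-Y. Gao, A. G. Bruce, WaveShrink with firm shrinkage, Statist. Sinica 7 (1997).

[10] K. Hagiwara, On an improvement of LASSO by scaling, arXiv:1808.07260, 2018.

[11] K. Hagiwara, Bridging between soft and hard thresholding by scaling, arXiv:2104.09703, 2021.

[12] G. Liu, Prediction suboptimality of the Lasso in sparse linear regression, arXiv:2601.10100, 2026.

[13] G. Liu, Generalized ridge refitting for the Lasso and prediction improvement bounds, arXiv:2609.10933, 2026.

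[14] N. Meinshausen, Relaxed Lasso, Comput. Statist. Data Anal. 52 (2007).

[15] P. Y.-S. Shao, W. E. Strawderman, Improving on the James–Stein positive-part estimator, Ann. Statist. 22 (1994).

[16] C. Stein, A necessary and sufficient condition for admissibility, Ann. Math. Statist. 26 (1955).

[17] C. Stein, Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9 (1981).

[18] R. Tibshirani, Regression shrinkage and selection via the lasso, J. Roy. Statist. Soc. B 58 (1996).

[19] R. J. Tibshirani, The lasso problem and uniqueness, Electron. J. Stat. 7 (2013).

[20] M. J. Wainwright, Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), IEEE Trans. Inform. Theory 55 (2009).

[21] C.-H. Zhang, Nearly unbiased variable selection under minimax concave penalty, Ann. Statist. 38 (2010).

[22] H. Zou, T. Hastie, R. Tibshirani, On the "degrees of freedom" of the lasso, Ann. Statist. 35 (2007).
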